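# Sharp Oracle Inequalities for Optimal Transport Maps in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The sieved semi-dual estimator of an optimal transport (OT) map satisfies an oracle inequality whose approximation term is the $L^\infty$ distance $\delta$ from the Brenier potential to a class of smooth, possibly non-convex candidates. Computing this estimator requires global non-concave maximization. In this paper, we determine the dimension-free approximation term that can be attained in polynomial time. For finite classes, its exact order is $1/\log^2(1/\delta)$. If the Brenier potential is $\alpha$-strongly convex, with $\alpha$ small and $\delta\le\alpha^3$, its exact order is $\delta/\alpha^2$. Both upper bounds are attained by first-order methods. Both lower bounds hold with only two candidates and apply to all estimators. They are unconditional when the candidates are accessed by evaluation. When the candidates are given as explicit circuits, they hold if indistinguishability obfuscation and one-way functions exist.

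## 1 Introduction

The quadratic-cost OT map between two distributions is the gradient of a convex function $\varphi_0$, the Brenier potential [4]. Dual-type estimators learn this map from unpaired samples by minimizing the empirical semi-dual over a class $\mathcal F$ of candidate potentials. Their rates were established in [10] and extended to general classes and distributions in [7, 6].

Early oracle inequalities for these estimators needed strong convexity to control the approximation error [17, 7]. Recently, Li, Ding, Xue and Li [12] removed this requirement by using a sieved convex conjugate. They assume only that the candidates are smooth, and their approximation term is
$$\delta=\inf_{\varphi\in\mathcal F}\|\varphi-\varphi_0\|_{L^\infty(B)}$$
for a ball $B$. This allows ordinary tanh networks to serve as potentials.

However, the sieved conjugate of a non-convex candidate is the global maximum of a non-concave function. The theory in [12] uses its exact value, while the experiments use a fixed number of inner iterations. Other analyses carry the inner optimization error as an extra term [13]. The difficulty is already present when one must choose between two trained potentials. This leads to the following question:

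*How much of the $L^\infty$ oracle inequality survives if the estimator, of whatever kind, must run in polynomial time?*

We answer it for finite classes. Table 1 summarizes the answer.

**Table 1:** Dimension-free approximation term in the squared $L^2(\mu)$ risk.

| | Candidates | True potential | Polynomial time | Approximation term |
|---|---|---|---|---|
| [12] | smooth | convex | No | $O(\delta)$ |
| Ours | smooth | convex | Yes | $\Theta(1/\log^2(1/\delta))$ |
| Ours | smooth | $\alpha$-strongly convex, $\delta\le\alpha^3$ | Yes | $\Theta(\delta/\alpha^2)$ |

Our main contributions are the following.

1. **An oracle inequality without global maximization.** Theorem 3.1 gives a tuning-free selection rule with approximation term $1/\log^2(1/\delta)$. It does not assume that any inner problem is solved accurately.

2. **A finite sieve under strong convexity.** Theorem 3.2 replaces the sieve ball by $|\mathcal F|$ data-dependent points and restores linear dependence on $\delta$.

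3. **Matching lower bounds with two candidates.** Theorem 3.3 shows that neither term can be improved. In particular, without strong convexity, no power of $\delta$ is attainable efficiently. Strong convexity is thus statistically dispensable, by [12], but decisive for computation.

**Notations and Terminologies.** We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed centered ball of radius $R$, and $\Pi_R$ for the projection onto it. We write $\mu f=\int f\,d\mu$. The $C^2$ norm of $f$ is the supremum of $|f|\vee|\nabla f|\vee\|\nabla^2f\|_{op}$. The constants $C$ and those in $\lesssim$ and $\asymp$ are absolute. In particular, they do not depend on the dimension $d$.

## 2 Background on Optimal Transport

We observe $n\ge2$ independent samples from each of $\mu$ and $\nu=(\nabla\varphi_0)_\#\mu$, with empirical measures $\mu_n$ and $\nu_n$. When $\varphi_0$ is convex and differentiable, $\nabla\varphi_0$ is the unique OT map from $\mu$ to $\nu$, even if $\mu$ has atoms. We work with a normalized, bounded version of the setting of [12].

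**Assumption 2.1.** *The measure $\mu$ is supported in $B_1$. On $B_4$, the potential $\varphi_0$ is convex and $C^1$, with $|\nabla\varphi_0|\le1$. The class $\mathcal F$ consists of $K\ge2$ functions with $C^2(B_4)$ norm at most $1$.*

For $0\le\delta\le1/4$ and $0\le\alpha\le1$, let $\mathcal P(\delta,\alpha)$ be the set of such instances $(\mu,\varphi_0,\mathcal F)$ in which $\varphi_0-\frac\alpha2|\cdot|^2$ is convex on $B_4$ and some $\bar\varphi\in\mathcal F$ satisfies $\|\bar\varphi-\varphi_0\|_{L^\infty(B_4)}\le\delta$.

The sieved conjugate [6] with radius $3$ is $\varphi_3^*(y)=\max_{x\in B_3}\{\langle x,y\rangle-\varphi(x)\}$. Evaluating the maximand at $x+y-\nabla\varphi(x)$ gives
$$\varphi_3^*(y)\ge\langle x,y\rangle-\varphi(x)+\tfrac12|y-\nabla\varphi(x)|^2,\qquad x,y\in B_1,\ \varphi\in\mathcal F.\tag{1}$$
Put $S_0=\int\langle x,\nabla\varphi_0(x)\rangle\,d\mu$. By (1) and the convexity of $\varphi_0$, respectively,
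$$\mu\varphi+\nu\varphi_3^*\ge S_0+\tfrac12\|\nabla\varphi-\nabla\varphi_0\|^2_{L^2(\mu)},\qquad \mu\bar\varphi+\nu\bar\varphi_3^*\le S_0+2\delta.\tag{2}$$
Hence the minimizer $\tilde\varphi$ of $\mu_n\varphi+\nu_n\varphi_3^*$ over $\mathcal F$ satisfies
$$\mathbb E\|\nabla\tilde\varphi-\nabla\varphi_0\|^2_{L^2(\mu)}\lesssim\sqrt{\frac{\log K}{n}}+\delta.\tag{3}$$
This is the oracle inequality of [12, Propositions 3.3 and 3.4] in the present setting.

**Models of computation.** An estimator is a randomized algorithm that uses the samples and the candidates to produce a prediction $\hat T(X)$ at an independent point $X\sim\mu$. It need not select a member of $\mathcal F$. Its risk is $\mathbb E|\hat T(X)-\nabla\varphi_0(X)|^2$, and its cost includes the prediction step. We consider two forms of access to the candidates.

- In the *evaluation model*, the algorithm may query their values, gradients and Hessians at points of $B_4$.
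- In the *circuit model*, it receives a Boolean circuit that computes these quantities, rounded down to $d$ binary places, on $B_4\cap2^{-d}\mathbb Z^d$. It may draw samples, given to the same precision. Polynomial time means polynomial in the size of the circuit.

## 3 Main Results

Sections 3.1 and 3.2 construct the two estimators. Section 3.3 shows that their approximation terms are optimal.

### 3.1 An Oracle Inequality in Polynomial Time

Substituting a local maximum for $\varphi_3^*$ in the semi-dual favors the candidates on which the inner solver fails. We instead use the output of the solver as a test function, in the spirit of minimum-distance estimation [20].

For $\varphi\in\mathcal F$ and $y\in B_1$, run the accelerated gradient method of [2] from $x_0=q_0=0$, with $\theta_k=2/(k+2)$:
$$\bar x_k=(1-\theta_k)x_k+\theta_kq_k,\qquad q_{k+1}=\Pi_3\Big(q_k+\frac{y-\nabla\varphi(\bar x_k)}{\theta_k}\Big),\qquad x_{k+1}=(1-\theta_k)x_k+\theta_kq_{k+1}.$$
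Set $G^L_\varphi(y)=\langle x_L,y\rangle-\varphi(x_L)$. We say that $\varphi$ *passes level $L$* if, for every $\psi\in\mathcal F$,
$$\big|\nu_nG^L_\psi-\mu_n(G^L_\psi\circ\nabla\varphi)\big|\le L^{-2},\tag{4}$$
$$\mu_n\big[G^L_\varphi\circ\nabla\psi-G^L_\varphi\circ\nabla\varphi-\langle x,\nabla\psi-\nabla\varphi\rangle\big]\ge\tfrac12\mu_n|\nabla\psi-\nabla\varphi|^2-19L^{-2}.\tag{5}$$
Let $\hat\varphi$ be a candidate that passes the longest initial run of the levels $1,2,\dots,\lfloor n^{1/4}\rfloor$.

**Theorem 3.1 (Convex Potentials).** *The estimator $\hat\varphi$ uses $O(K^2n^{5/4})$ evaluations, with $O(d)$ arithmetic operations for each. On $\mathcal P(\delta,0)$ it satisfies*
$$\mathbb E\|\nabla\hat\varphi-\nabla\varphi_0\|^2_{L^2(\mu)}\lesssim\sqrt{\frac{\log(Kn)}{n}}+\frac1{\log^2(1/\delta)}.$$
*The last term is zero when $\delta=0$.*

The logarithm comes from a trade-off. After $L$ steps, the solver has accuracy about $L^{-2}$ on a nearly convex candidate. On an arbitrary candidate, it may amplify the discrepancy $|\nabla\bar\varphi-\nabla\varphi_0|\lesssim\sqrt\delta$ by a factor exponential in $L$. The tests can therefore be trusted up to $L\asymp\log(1/\delta)$. Exponential instability of accelerated methods was studied in another context in [1]. The proof is in Appendix A.

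### 3.2 A Finite Sieve for Strongly Convex Potentials

Let $\alpha>0$. For $\psi\in\mathcal F$, let $Z_\psi(y)$ be the result of $\lceil8\alpha^{-2}\log n\rceil$ iterations of
$$x\mapsto\Pi_1\big(x+\tfrac\alpha4(y-\nabla\psi(x))\big),$$
started at $0$. We evaluate every candidate at the points found by all candidates:
$$\Gamma_\varphi(y)=\max_{x\in\{Z_\psi(y):\,\psi\in\mathcal F\}}\Big\{\langle x,y\rangle-\varphi(x)+\tfrac12|y-\nabla\varphi(x)|^2\Big\}.$$
Let $\check\varphi$ minimize $\mu_n\varphi+\nu_n\Gamma_\varphi$ over $\mathcal F$.

**Theorem 3.2 (Strongly Convex Potentials).** *The estimator $\check\varphi$ uses $O(nK^2+nK\alpha^{-2}\log n)$ evaluations, with $O(d)$ arithmetic operations for each. On $\mathcal P(\delta,\alpha)$ it satisfies*
$$\mathbb E\|\nabla\check\varphi-\nabla\varphi_0\|^2_{L^2(\mu)}\lesssim\sqrt{\frac{\log K}{n}}+\frac{\delta}{\alpha^2}.$$

The proof is also in Appendix A.

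### 3.3 Matching Lower Bounds

**Theorem 3.3 (Lower Bounds with Two Candidates).** *There is an absolute constant $c_\star>0$ with the following property. Fix $(\delta,\alpha)$ in one of the two ranges below, and put*
$$\mathcal E=\begin{cases}1/\log^2(1/\delta),&\alpha=0,\quad 0<\delta\le c_\star,\\ \delta/\alpha^2,&0<\alpha\le c_\star,\quad 0<\delta\le\alpha^3.\end{cases}$$

*(a) In the evaluation model, there is $c'=c'(\delta,\alpha)>0$ such that, for all large $d$, every estimator using at most $e^{c'd}$ samples and evaluations has risk at least $c_\star\mathcal E$ on some instance of $\mathcal P(\delta,\alpha)$ in $\mathbb R^d$ with $K=2$.*

*(b) Suppose that indistinguishability obfuscation and one-way functions exist, both secure against polynomial-size circuits. In the circuit model, every polynomial-time estimator has risk at least $c_\star\mathcal E$ on instances of $\mathcal P(\delta,\alpha)$ with $K=2$ and arbitrarily large dimension.*

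On the same instances, the sieved estimator has risk $O(\delta)$ from $n\asymp\delta^{-2}$ samples, by (3). The obstruction is therefore computational. The obfuscation assumed in (b) is constructed in [11] from established hardness assumptions.

**Proof ideas of Theorem 3.3.** The source has exponentially many atoms, each with its own low-dimensional gadget. A source sample reveals one subspace of its gadget, and a target sample reveals a rotated copy. With high probability, no gadget is seen from both sides.

Each candidate contains a chain of $L$ directions ending in a switch, which sets the sign of one coordinate of the map. Along the chain of the good candidate, the two copies stay at an angle of order $2^{-L}$. Along the chain of the bad candidate, the angle doubles at each link. Its switch can then be set differently on the two copies while its Hessian stays bounded, and the candidates become indistinguishable. Such a chain fits in the unit ball with a gradient gap of order $1/L$. The proof occupies Appendices B–D.

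**Comparison with existing results.** The closest work is [17], which selects among candidates by the semi-dual. Its candidates are convex, so their conjugates are computable. Section 5 of [7] gives positive and negative results on computing the semi-dual minimizer, and [15] proves query bounds for optimizing an approximately convex function. Hardness of these optimization problems does not imply hardness of estimation. Indeed, at $\delta=0$, Theorem 3.1 matches (3) up to a logarithm, however intractable the conjugates of the wrong candidates are.

Our proof borrows several devices. Chains of this kind go back to the worst-case function in [14], and flat zones that hide undiscovered directions appear in [19]. The two views follow the zero-knowledge proof for graph isomorphism [8]. Part (b) uses punctured programming [16].

**Remark 3.4 (Scope).** The lower bounds let $d\to\infty$ with $(\delta,\alpha)$ fixed, so they concern dimension-free guarantees such as (3). The hard sources are discrete. The hard candidates in (b) are general polynomial-size circuits, and we make no claim about constant-depth tanh networks.

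## 4 Conclusion

With smooth non-convex candidates, the approximation term $\delta$ of the sieved oracle inequality becomes $1/\log^2(1/\delta)$ in polynomial time, and $\delta/\alpha^2$ under strong convexity. Both losses are unavoidable with only two candidates. The exact order for $0<\alpha<\delta^{1/3}$ remains open, as does the question of what a known source such as a Gaussian permits.

## References

[1] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[2] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 16, 2006.

[3] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, and K. Yang. On the (im)possibility of obfuscating programs. *J. ACM*, 59, 2012.

[4] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

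[5] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.

[6] Y. Ding, R. Li, and L. Xue. Statistical convergence rates of optimal transport map estimation between general distributions. arXiv:2412.08064, 2024.

[7] V. Divol, J. Niles-Weed, and A.-A. Pooladian. Optimal transport map estimation in general function spaces. *Ann. Statist.*, 53, 2025.

[8] O. Goldreich, S. Micali, and A. Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *J. ACM*, 38, 1991.

[9] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.

[10] J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 49, 2021.

[11] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.

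[12] S. Li, Y. Ding, L. Xue, and R. Li. Stability and oracle inequalities for optimal transport maps between general distributions. *NeurIPS*, 2025.

[13] A. Makkuva, A. Taghvaei, S. Oh, and J. Lee. Optimal transport mapping via input convex neural networks. *ICML*, 2020.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[16] A. Sahai and B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. *STOC*, 2014.

[17] A. Vacher and F.-X. Vialard. Parameter tuning and model selection in optimal transport with semi-dual Brenier formulation. *NeurIPS*, 2022.

[18] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

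[20] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

## Appendix A: Proofs of Theorems 3.1 and 3.2

**Lemma A.1.** *For $x,x'\in B_3$,*
$$|\nabla\bar\varphi(x)-\nabla\varphi_0(x)|\le2\sqrt\delta,\qquad \bar\varphi(x')\ge\bar\varphi(x)+\langle\nabla\bar\varphi(x),x'-x\rangle-13\sqrt\delta.$$

*Proof.* The case $\delta=0$ is clear. For a unit vector $v$ and $0<s\le1$,
$$s\langle\nabla\varphi_0(x),v\rangle\le\varphi_0(x+sv)-\varphi_0(x)\le2\delta+s\langle\nabla\bar\varphi(x),v\rangle+s^2/2.$$
Taking $s=2\sqrt\delta$ gives the first claim. The tangent inequality for $\varphi_0$ then gives the second, with error $2\delta+12\sqrt\delta\le13\sqrt\delta$. ∎

**Lemma A.2.** *On $B_1$, every $G^L_\varphi$ is bounded by $4$ and is $3\cdot4^L$-Lipschitz. Moreover,*
$$\bar\varphi_3^*-18L^{-2}-13L\sqrt\delta\le G^L_{\bar\varphi}\le\bar\varphi_3^*.$$

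*Proof.* All iterates lie in $B_3$, which gives boundedness and the last inequality.

Compare the runs for $y$ and $y'$. Put $h=|y-y'|$, $a_k=|x_k-x_k'|$ and $b_k=\theta_k|q_k-q_k'|$. Since $\Pi_3$ and $\nabla\varphi$ are 1-Lipschitz,
$$b_{k+1}\le\theta_k|q_{k+1}-q'_{k+1}|\le a_k+2b_k+h,\qquad a_{k+1}\le2a_k+2b_k+h.$$
Thus $a_k+b_k+h\le4^kh$, and $|G^L_\varphi(y)-G^L_\varphi(y')|\le3h+2a_L\le3\cdot4^Lh$.

The lower bound follows the inexact-oracle argument of [5]. Let $f=\bar\varphi-\langle\cdot,y\rangle$, let $x^*$ minimize $f$ over $B_3$, and put $E_k=f(x_k)-f(x^*)\ge0$. Let $l$ be the linearization of $f$ at $\bar x_k$. Smoothness gives
$$f(x_{k+1})\le(1-\theta_k)l(x_k)+\theta_k\big[l(q_{k+1})+\tfrac{\theta_k}2|q_{k+1}-q_k|^2\big].$$
The point $q_{k+1}$ minimizes the $\theta_k$-strongly convex function in brackets over $B_3$, and $l\le f+13\sqrt\delta$ by Lemma A.1. Therefore
$$E_{k+1}\le(1-\theta_k)E_k+13\sqrt\delta+\tfrac{\theta_k^2}2\big(|x^*-q_k|^2-|x^*-q_{k+1}|^2\big).$$
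Divide by $\theta_k^2$ and sum, using $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This yields $E_L\le18/(L+1)^2+13L\sqrt\delta$. ∎

**Proof of Theorem 3.1.** One run of length $\lfloor n^{1/4}\rfloor$ serves all levels, which gives the stated cost.

Let $\Delta$ be the largest absolute value among
$$(\nu_n-\nu)G^L_\psi,\qquad(\mu_n-\mu)(G^L_\psi\circ\nabla\varphi),\qquad(\mu_n-\mu)|\nabla\varphi-\nabla\psi|^2,$$
over $\varphi,\psi\in\mathcal F$ and $L\le n^{1/4}$. Hoeffding's inequality gives $\mathbb E\Delta\lesssim\sqrt{\log(Kn)/n}$.

We first show that $\bar\varphi$ passes level $L$ whenever
$$2\Delta+7\cdot4^L\sqrt\delta\le L^{-2}.\tag{6}$$
Since $\nu G^L_\psi=\mu(G^L_\psi\circ\nabla\varphi_0)$, the two lemmas bound the left side of (4) by $2\Delta+6\cdot4^L\sqrt\delta$. For $x\in B_1$, the lemmas and (1) also give
$$G^L_{\bar\varphi}(\nabla\psi(x))\ge\langle x,\nabla\psi(x)\rangle-\bar\varphi(x)+\tfrac12|\nabla\psi(x)-\nabla\bar\varphi(x)|^2-18L^{-2}-13L\sqrt\delta,$$
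$$G^L_{\bar\varphi}(\nabla\bar\varphi(x))\le\langle x,\nabla\bar\varphi(x)\rangle-\bar\varphi(x)+13\sqrt\delta.$$
Subtracting proves (5), because $26L\le7\cdot4^L$.

Next, suppose that $\varphi$ and $\psi$ both pass level $L$. Add (5) for the pairs $(\varphi,\psi)$ and $(\psi,\varphi)$. The inner products cancel, and four applications of (4) bound what remains on the left by $4L^{-2}$. Hence
$$\mu_n|\nabla\varphi-\nabla\psi|^2\le42L^{-2}.$$

Let $L_*$ be the first positive integer that exceeds $n^{1/4}$ or violates (6). Then $\bar\varphi$, and hence $\hat\varphi$, passes every level below $L_*$. Thus $\mu_n|\nabla\hat\varphi-\nabla\bar\varphi|^2\lesssim L_*^{-2}$, which holds trivially if $L_*=1$. By the definition of $L_*$, at least one of
$$L_*>n^{1/4},\qquad4\Delta\ge L_*^{-2},\qquad14L_*^2\,4^{L_*}\sqrt\delta\ge1$$
holds. So $L_*^{-2}\lesssim n^{-1/2}+\Delta+\log^{-2}(1/\delta)$. Replacing $\mu_n$ by $\mu$ costs $\Delta$, and replacing $\nabla\bar\varphi$ by $\nabla\varphi_0$ costs a constant factor and $O(\delta)$. ∎

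**Proof of Theorem 3.2.** Fix $x^*\in B_1$ and $y=\nabla\varphi_0(x^*)$. For $x\in B_1$ and $r=|x-x^*|$, strong convexity and Lemma A.1 give
$$\langle\nabla\bar\varphi(x)-y,x-x^*\rangle\ge\alpha r^2-2\sqrt\delta\,r\ge\frac\alpha2r^2-\frac{2\delta}\alpha,\qquad|\nabla\bar\varphi(x)-y|^2\le2r^2+8\delta.$$
One iteration for $\bar\varphi$ therefore takes $r^2$ to at most $(1-\alpha^2/8)r^2+3\delta/2$. Consequently, $Z=Z_{\bar\varphi}(y)$ satisfies
$$|Z-x^*|^2\le r_*^2:=n^{-1}+12\delta/\alpha^2.$$

For any $\varphi\in\mathcal F$, the function $f=\langle\cdot,y\rangle-\varphi$ has a 1-Lipschitz gradient. Hence
$$f(x^*)\le f(Z)+\tfrac14|\nabla f(Z)|^2+\tfrac32r_*^2,\qquad|\nabla f(Z)|^2\ge\tfrac12|\nabla f(x^*)|^2-r_*^2.$$
It follows that $\Gamma_\varphi(y)\ge f(x^*)+\frac18|\nabla f(x^*)|^2-2r_*^2$. Integrating over $x^*\sim\mu$ gives
$$\mu\varphi+\nu\Gamma_\varphi\ge S_0+\tfrac18\|\nabla\varphi-\nabla\varphi_0\|^2_{L^2(\mu)}-2r_*^2.$$
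On the other hand, $\Gamma_{\bar\varphi}\le\bar\varphi_3^*$ by (1), so $\mu\bar\varphi+\nu\Gamma_{\bar\varphi}\le S_0+2\delta$ by (2). All the functions $\varphi$ and $\Gamma_\varphi$ are bounded by $4$, so Hoeffding's inequality completes the proof. ∎

If every step is computed with error at most $\epsilon$, the same recursions give both theorems with $\delta+O(\epsilon)$ in place of $\delta$. In the circuit model, $\epsilon$ is exponentially small in $d$.

## Appendix B: Two Gadgets

### B.1 Definition and Tools

We use coordinates $(u,w,r)\in\mathbb R^M\times\mathbb R^M\times\mathbb R$. Given angles $\vartheta_i\in(0,\pi/2]$, define the rotated coordinates
$$u_i'=u_i\cos\vartheta_i+w_i\sin\vartheta_i,\qquad w_i'=w_i\cos\vartheta_i-u_i\sin\vartheta_i.$$
Put $D_i^2=w_i^2+w_i'^2$ and $D^2=\sum_iD_i^2$. The identities
$$u_i'-u_i=(w_i+w_i')\tan\tfrac{\vartheta_i}2,\qquad u_i\sin\vartheta_i=w_i\cos\vartheta_i-w_i',\qquad u_i'\sin\vartheta_i=w_i-w_i'\cos\vartheta_i$$
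imply
$$|u_i-u_i'|\le\vartheta_iD_i,\qquad\vartheta_i(|u_i|\vee|u_i'|)\le3D_i.\tag{7}$$

Three signs appear below. The index $c$ labels a candidate, $\sigma$ is the label of the good candidate, and $e$ is the sign of the last coordinate of the true map.

**Definition B.1.** Let $0\le m\le1$. An *$(\varepsilon,\tau,m)$-gadget* consists of the following data:

- an integer $M$, a power of two $N$, a number $\gamma\in(0,1]$, vectors $\xi,\upsilon\in\mathbb R^M$ with $|\xi|\le1/2$, and functions $A_{c,e},A'_{c,e}$ on $\mathbb R^{M+1}$, none of which depends on $\sigma$;
- angles $\vartheta_i\in(0,\pi/2]\cap\frac{2\pi}N\mathbb Z$, which may depend on $\sigma$;
- functions $H,h_+,h_-$ of $(u,w,r)$, which may depend on $(\sigma,e)$.

For every $(\sigma,e)$ we require:

**(G1)** On $B_4$, the functions $H,h_\pm$ have $C^2$ norm at most an absolute constant, $H$ is convex, $H\ge-1$, and $|h_\sigma-H|\le\varepsilon$.

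**(G2)** $h_c=A_{c,c\sigma e}(u,r)$ when $|w|<\gamma$, and $h_c=A'_{c,e}(u',r)$ when $|w'|<\gamma$.

**(G3)** At $(u,w,r)=(\xi,0,0)$, the gradient of $\frac m2|\cdot|^2+\frac12(1+H)^2$ has coordinates $(u',w',r)=(\upsilon,0,e\tau)$.

The profile functions $\kappa,\rho,\zeta$ below are fixed $C^2$ piecewise polynomials with rational coefficients and breakpoints.

**Lemma B.2 (Gluing).** *Let $F,F'\in C^2(\mathbb R^{2M+1})$ have Hessians bounded by $C$. Suppose that $|F-F'|\le CD^2$ everywhere and that $F=F'$ on $\{D\le2\gamma\}$. Then there is a $C^2$ function $[F,F']$, with Hessian $O(1)$, that lies between $F$ and $F'$, equals $F$ on $\{|w|<\gamma\}$, and equals $F'$ on $\{|w'|<\gamma\}$.*

*Proof.* Let $\kappa$ increase from $0$ on $[0,1/3]$ to $1$ on $[2/3,1]$. Put $\lambda=\kappa(|w|^2/D^2)$ and $G=F'-F$, and define $[F,F']=F+\lambda G$. This function is $C^2$ because $G$ vanishes near $\{D=0\}$.

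We have $|\nabla\lambda|\lesssim D^{-1}$ and $\|\nabla^2\lambda\|_{op}\lesssim D^{-2}$. Since $D$ is $\sqrt2$-Lipschitz, Taylor's formula for $G$ over a step of length $D$ gives $|\nabla G|\lesssim D$. The Hessian bound follows from the product rule.

If $|w|<\gamma$, then either $D\le2\gamma$ and $G=0$, or $|w|^2/D^2<1/4$ and $\lambda=0$. The case $|w'|<\gamma$ is symmetric. ∎

**The switch.** Let $\rho$ be convex, with $\rho=0$ on $(-\infty,1]$ and $\rho'=1$ on $[2,\infty)$. For $s>0$ and $\lambda\ge4s^2$, define
$$P(r)=s^2\rho(r/s)+s^2\rho(-r/s),\qquad Q_e(r)=P(r+2es)-P(r),$$
$$W_e(v,r)=P(r)+\lambda\,\rho\Big(\frac{v+Q_e(r)}\lambda\Big).$$
The function $(a,b)\mapsto a+\lambda\rho((b-a)/\lambda)$ is convex and nondecreasing in each argument. Substituting the convex functions $a=P(r)$ and $b=v+P(r+2es)$ shows that $W_e$ is convex.

We have $|Q_e|\le2s^2$, $|Q_e'|\le2s$ and $Q_+(0)=Q_-(0)\ge0$. These give the following properties.

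- **(W1)** $0\le\partial_vW_e\le1$, $\partial_v^2W_e\lesssim1/\lambda$, and $\partial_r^2W_e\lesssim1$.
- **(W2)** $W_e=P$ for $v\le\lambda/2$, and $|W_+-W_-|\le4s^2$ everywhere.
- **(W3)** For $v\ge2\lambda$, $\nabla W_e(v,0)=(1,es)$ and $W_+(v,0)=W_-(v,0)$.

### B.2 The Doubling Chain

**Proposition B.3.** *For every integer $L\ge1$, there is an $(\varepsilon,\tau,0)$-gadget with $\varepsilon\lesssim2^{-L}$ and $\tau\ge1/(56L)$.*

*Proof.* Take $M=2L+1$. The indices are a root $0$ and the pairs $(c,k)$ with $c=\pm$ and $1\le k\le L$. We identify $(c,0)$ with the root. Let $N=2^{L+2}$ and $\eta=2\pi/N$, and set
$$\vartheta_0=\vartheta_{\sigma,k}=\eta,\qquad\vartheta_{-\sigma,k}=2^k\eta.$$
In particular, $\vartheta_{-\sigma,L}=\pi/2$. Use the switch with $\lambda=L$ and $s=\sqrt L/2$, and define
$$F_{c,e}(u,r)=\sum_{k=0}^{L-1}\rho(u_{c,k}-u_{c,k+1})+W_e(u_{c,L},r).$$
This function is convex, nonnegative, and zero near the origin. Its Hessian is $O(1)$, because each coordinate occurs in at most two terms. Before rescaling, we set
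$$H=F_{\sigma,e}(u',r),\qquad h_c=\big[F_{c,c\sigma e}(u,r),\,F_{c,e}(u',r)\big].$$

*Hypotheses of Lemma B.2.* Consider one link $\rho(u_i-u_j)$. Let $\vartheta$ be the smaller of its two angles, so that the larger is at most $2\vartheta$, and put $D_*=D_i\vee D_j$. By (7), replacing $u$ by $u'$ changes the link by at most $4\vartheta D_*$. There is no change unless one of $|u_i|,|u_j|,|u_i'|,|u_j'|$ exceeds $1/2$, and then $\vartheta\le6D_*$. So each link changes by at most $24D_*^2$, and all links together by at most $48D^2$.

Now consider the switch, and let $i=(c,L)$. By (W2), it does not change unless $u_i\vee u_i'>L/2$, and then $\vartheta_iL\le6D_i$. If $c=\sigma$, the change is at most $\vartheta_iD_i\le6D_i^2$. If $c=-\sigma$, there is an extra change of at most $4s^2=L$. In that case $\vartheta_i=\pi/2$, so $L\le L^2\le16D_i^2$.

Finally, if $D\le\eta/6$, then (7) bounds every $|u_i|$ and $|u_i'|$ by $1/2$, and both functions equal $P(r)$. Lemma B.2 thus applies with threshold $\eta/12$. It gives (G2) with $A_{c,e}=A'_{c,e}=F_{c,e}$.

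*Approximation.* All angles on the chain of $\sigma$ equal $\eta$. Therefore
$$|h_\sigma-H|\le|F_{\sigma,e}(u,r)-F_{\sigma,e}(u',r)|\le2\eta\sum_{k=0}^LD_{\sigma,k}\lesssim\eta\sqrt L\,|(u,w)|.\tag{8}$$

*The source point.* Let $\xi_{c,k}=8L-4k$ for $0\le k\le L$, so that $|\xi|\le14L^{3/2}$. At $(\xi,0,0)$ we have $u'_{\sigma,k}=\xi_{\sigma,k}\cos\eta$, with $\cos\eta\ge1/2$. Every link of $H$ then has argument at least $2$, and $u'_{\sigma,L}\ge2L$. By (W3), the gradient of $H$ telescopes: it has entry $1$ in the coordinate $u_0'$, entry $es$ in the coordinate $r$, and zeros elsewhere. The value of $H$ at this point is nonnegative and independent of $(\sigma,e)$.

*Rescaling.* Let $R=28L^{3/2}$. Replace each function $f$ by $R^{-2}f(R\,\cdot)$ and $\xi$ by $\xi/R$, and put $\gamma=\eta/(12R)$. The Hessian bounds are unchanged and the functions vanish near the origin, so their $C^2(B_4)$ norms are $O(1)$. Inequality (8) gives $\varepsilon\lesssim\eta$. Condition (G3) holds with $\tau\ge s/R=1/(56L)$. ∎

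### B.3 The Strongly Convex Gadget

**Proposition B.4.** *Let $0<m\le1/200$, and let $\vartheta=2\pi/N$ with $N$ a power of two and $\vartheta^2\le m/4$. There is an $(\varepsilon,\tau,m)$-gadget with $\varepsilon\lesssim m^2\vartheta^2$ and $\tau\ge\sin\vartheta$.*

*Proof.* Take $M=1$, the angle $\vartheta$, and $\xi=1/2$. Use the switch with $\lambda=m$ and $s=\sin\vartheta$. Put
$$H_0=W_e(4m\cos\vartheta,0)\in[0,1],\qquad\eta=\frac{m\tan\vartheta}{2(1+H_0)},\qquad H=W_e(8mu',r)+\eta w.$$
Then $H$ is convex, $\eta\asymp m\vartheta$, and $\eta\le m\vartheta$.

At $(\xi,0,0)$ we have $H=H_0$. The gradient in (G3) is therefore
$$\tfrac m2(\nabla u+\tan\vartheta\,\nabla w)+(1+H_0)(8m\nabla u'+es\nabla r).$$
Its first term equals $\frac m{2\cos\vartheta}\nabla u'$. So (G3) holds with $\tau=(1+H_0)s$.

To obtain (G2), we remove the dependence on $w$ near $\{w=0\}$ and on $w'$ near $\{w'=0\}$. Let $0\le\zeta\le1$ equal $1$ on $[-1,1]$ and vanish outside $[-2,2]$. Put $S(v)=v\zeta(v/\eta)$ and $\bar S(v)=v-4S(v/4)$, so that $\bar S=0$ on $[-4\eta,4\eta]$. Define
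$$\tilde u=u'-S(w)\sin\vartheta,\qquad\tilde w=\bar S\big(w-S(w')\cos\vartheta\big),\qquad\tilde H_e=W_e(8m\tilde u,r)+\eta\tilde w.$$
We have $|S|\le2\eta$, $|S'|\lesssim1$ and $|S''|\lesssim1/\eta$. Together with (W1) and $\eta\asymp m\vartheta$, these show that $H$ and $\tilde H_e$ have Hessian $O(1)$, and that
$$|\tilde H_e-H|\lesssim m\vartheta\eta+\eta^2\lesssim m^2\vartheta^2.$$

Set $\gamma=\eta$. If $|w|<\eta$, then $\tilde u=u\cos\vartheta$ and $\tilde w=0$, so $\tilde H_e$ is a function of $(u,r)$.

If $|w'|<\eta$, then $\tilde w=\bar S(u'\sin\vartheta)$. In this case $\tilde u=u'$ unless $|w|\le2\eta$. When $|w|\le2\eta$, inequality (7) gives $|u'|\vee|\tilde u|\le11m\le1/16$, so the switch equals $P(r)$ at both arguments. Hence, on all of $\{|w'|<\eta\}$,
$$\tilde H_e=W_e(8mu',r)+\eta\bar S(u'\sin\vartheta),$$
which is a function of $(u',r)$.

Finally, $|\tilde H_+-\tilde H_-|\le4s^2$, and the difference vanishes unless $\tilde u>1/16$. In that case $u'>1/20$, so $D>\vartheta/60>2\gamma$ by (7). Lemma B.2 therefore applies. Take $h_\sigma=\tilde H_e$ and $h_{-\sigma}=[\tilde H_{-e},\tilde H_e]$. These satisfy (G2). They vanish near the origin, and $H\ge-4\eta$ on $B_4$, so (G1) holds as well. ∎

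## Appendix C: Proof of Theorem 3.3(a)

### C.1 From Gadgets to Instances

Fix a gadget, an integer $p$, a secret $z\in\{\pm1\}^p$ and an index $j\le p$. Put $\sigma=z_j$. Regard $\mathbb C^p$ as a real Euclidean space, and define
$$\mathbb U=\{a\in\mathbb C^p:(\sqrt p\,a^{(l)})^N=1\text{ for all }l\},\qquad J_za=(\sqrt{-1}\,z_la^{(l)})_{l\le p}.$$
For $a\in\mathbb U$, the vectors $a$ and $J_za$ are orthonormal.

A *view* is an element of $\Omega=\mathbb U^M\times\{\pm1\}$. Define $\pi_z(a,\omega)=(b,e)$ by
$$b_i=a_i\cos\vartheta_i+J_za_i\sin\vartheta_i,\qquad e=\sigma\omega.$$
Each entry of $a_i$ is multiplied by an $N$-th root of unity, so $\pi_z$ is a bijection of $\Omega$.

Write points of $\mathbb R^d$ as $x=(t,x_1,\dots,x_M,r)\in\mathbb R^p\times(\mathbb C^p)^M\times\mathbb R$. A view $(a,\omega)$ embeds the gadget isometrically through
$$u_i=\langle a_i,x_i\rangle,\quad w_i=\langle J_za_i,x_i\rangle,\quad\text{so that}\quad u_i'=\langle b_i,x_i\rangle,\quad w_i'=\langle J_zb_i,x_i\rangle.$$

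Choose *tags* $t_g\in\{\pm1\}^p/(2\sqrt p)$, indexed by $g\in\mathcal G$, at mutual Hamming distance at least $p/4$. Their Euclidean distances are at least $1/2$. Let $\chi(t)$ be a $C^2$ piecewise polynomial function of $|t|^2$, with rational data, that equals $1$ near $0$ and vanishes for $|t|\ge1/5$.

Give each tag a *source view* $v_g=(a_g,\omega_g)$, and call $\pi_zv_g=(b_g,e_g)$ its *target view*. Let $H_g$ and $h_{c,g}$ be the embedded gadget functions for the signs $(\sigma,e_g)$. Define
$$\varphi_0(x)=\frac{c_0}2\Big[\Lambda|t|^2+m|x|^2+\sum_g\chi(t-t_g)^2\big(1+H_g(x)\big)^2\Big].\tag{9}$$
Define the candidates $\varphi_\pm$ by the same formula with $h_{\pm,g}$ in place of $H_g$.

The summands have disjoint supports. Along a line in $B_4$, put $U=\dot\chi(1+H_g)$ and $V=\chi\dot H_g$. Half the second derivative of a summand is
$$(V+2U)^2-3U^2+\chi\ddot\chi(1+H_g)^2+\chi^2(1+H_g)\ddot H_g\ \ge\ -C|\dot t|^2,$$
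by (G1). So an absolute constant $\Lambda$ makes $\varphi_0$ strongly convex with modulus $c_0m$, or convex if $m=0$. An absolute constant $c_0\in(0,1]$ then makes all $C^2(B_4)$ norms at most $1$. We take both constants rational. By (G1), $\|\varphi_\sigma-\varphi_0\|_{L^\infty(B_4)}\lesssim\varepsilon$.

Let $\mu$ be uniform on the points $X_g\in B_1$ below. By (G3), their images are the points $Y_g$:
$$X_g=\big(t_g,(\xi_ia_{g,i})_i,0\big),\qquad Y_g=\nabla\varphi_0(X_g)=c_0\big((\Lambda+m)t_g,(\upsilon_ib_{g,i})_i,e_g\tau\big).$$

We now choose the parameters.

- If $\alpha=0$, use Proposition B.3 with $L=\lceil\log_2(C/\delta)\rceil$.
- If $\alpha>0$, use Proposition B.4 with a rational $m\in[\alpha/c_0,2\alpha/c_0]$ and with $\vartheta\in[\frac12c_1\sqrt\delta/\alpha,\,c_1\sqrt\delta/\alpha]$, where $c_1$ is a small absolute constant. The condition $\delta\le\alpha^3$ ensures that $\vartheta^2\le m/4$.

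In both cases, every instance just described belongs to $\mathcal P(\delta,\alpha)$, and $\tau^2\gtrsim\mathcal E$. It suffices to prove the risk lower bound $c_0^2\tau^2/4$.

Call $x$ *quiet* for a view $(a,\omega)$ if $|\langle J_za_i,x_i\rangle|<\gamma_1:=\gamma/\sqrt M$ for all $i$. We will use three facts.

- **(F1)** The point $X_g$ is computed from $g$ and its source view, and $Y_g$ from $g$ and its target view, without $z$.
- **(F2)** Suppose that $|t-t_g|<1/4$ and that $x$ is quiet for one of the two views of $g$. Then $\varphi_\pm$ are computed near $x$ from that view and its type, without $z$. This follows from (G2), since $c\sigma e_g=c\omega_g$.
- **(F3)** At the test point $X_g$, let $\hat\sigma$ be $\omega_g$ times the sign of the last coordinate of $\hat T(X_g)$, with $\operatorname{sign}0=1$. If $\hat\sigma\ne\sigma$, the squared error is at least $c_0^2\tau^2$.

### C.2 Simulation in the Evaluation Model

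Take $p=\lfloor(d-1)/(2M+1)\rfloor$. Any unused coordinates enter (9) only through $m|x|^2$. A Hamming ball of radius $p/4$ has relative volume at most $e^{-p/8}$, so a greedy choice gives $|\mathcal G|\ge e^{p/8}$. Let $j=1$, and draw $z$ and all $v_g$ independently and uniformly. Generate the samples and the test point by drawing independent uniform tags.

Let $\bar v_g$ be the target view of $g$ if $g$ occurs in the target sample, and its source view otherwise. Since $\pi_z$ is a bijection, the $\bar v_g$ are independent and uniform conditionally on $z$ and the sampled tags. Hence the sampled tags and $(\bar v_g)_g$ are jointly independent of $z$.

Simulate the estimator from these data. Form the samples and $\hat\sigma$ from the $\bar v_g$, and answer every query by (F2) as though it were quiet. A query far from all tags involves no gadget and is answered exactly. The simulated run is independent of $z$, so it has $\hat\sigma\ne\sigma$ with probability $1/2$.

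The real and simulated runs coincide unless one of two events occurs. The first is that a source or test tag is also a target tag. This has probability at most $n(n+1)e^{-p/8}$. The second is that some simulated query is not quiet. For $a\in\mathbb U$ and $|x_i|\le4$,
$$\langle J_za,x_i\rangle=\sum_{l\le p}z_l\operatorname{Im}\big(\overline{a^{(l)}}x_i^{(l)}\big),\tag{10}$$
and the squared coefficients sum to at most $16/p$. By Hoeffding's inequality, each simulated query fails to be quiet with probability at most $2Me^{-\gamma_1^2p/32}$.

For small $c'$ and large $d$, the two events have total probability at most $1/4$. The real run then has $\hat\sigma\ne\sigma$ with probability at least $1/4$. By (F3), some instance has risk at least $c_0^2\tau^2/4$. ∎

## Appendix D: Proof of Theorem 3.3(b)

Below, two distributions are *indistinguishable* if no polynomial-size circuit separates them with non-negligible advantage. We use the following definition and published results.

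- **Obfuscation** [3]. An indistinguishability obfuscator is a randomized polynomial-time map that sends a circuit to another circuit computing the same function. Its outputs on two equivalent circuits of equal size are indistinguishable.

- **Puncturable pseudorandom functions** [16]. If one-way functions exist, there are polynomial-time keyed functions $f_k$ on $\{0,1\}^\ell$, of any polynomial output length, with the following property. From $k$ and a point $g^*$, one can compute a punctured key that evaluates $f_k$ away from $g^*$. Given this key, $f_k(g^*)$ is indistinguishable from uniform.

- **List decoding** [9]. For fixed $\gamma_2>0$, concatenating Reed–Solomon and Hadamard codes gives a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^\ell\to\{\pm1\}^p$. Here $p=\mathrm{poly}(\ell)$ is a perfect square and the relative distance is at least $1/4$. Given $y\in\{\pm1\}^p$, a deterministic polynomial-time algorithm lists all messages $g$ with $\langle\mathrm{Enc}(g),y\rangle\ge\gamma_2p$.

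- **Unique solutions** [18]. If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable Boolean formula, then $\mathrm{NP}=\mathrm{RP}$. In that case one-way functions do not exist.

Suppose that a polynomial-time estimator has risk below $c_0^2\tau^2/4$ on all instances in question of sufficiently large dimension. Let $\Psi$ be a uniquely satisfiable formula of length $\ell$. Let $z$ be the encoding of its solution, padded with zeros to $\ell$ bits, where $\gamma_2=\gamma_1^2/64$. We show how to recover any given bit $z_j$.

**Step 1: a point that is not quiet reveals $z$.** By (10), such a point and its view provide, for some block $i$, a known vector $y\in\mathbb R^p$ with
$$|y|^2\le16p,\qquad|\langle z,y\rangle|\ge\gamma_1p.$$
Clip the entries of $y$ at $\pm32/\gamma_1$. This changes the inner product by at most $\gamma_1p/2$. The clipped vector equals $32/\gamma_1$ times the average of $(\operatorname{sign}(y_l-\theta))_l$ over $|\theta|\le32/\gamma_1$. These sign vectors take at most $p+1$ values. Hence one of them, or its negative, has inner product at least $\gamma_2p$ with $z$. List-decoding all of them, for all blocks, and testing the messages against $\Psi$ finds $z$ in polynomial time.

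**Step 2: a circuit for the candidates.** Take $\mathcal G=\{0,1\}^\ell$ and $t_g=\mathrm{Enc}(g)/(2\sqrt p)$. Draw a key $k$. Since $|\Omega|$ is a power of two, we may write
$$f_k(g)=(\beta_g,\bar v_g)\in\{0,1\}\times\Omega.$$
Define the instance by $v_g=\pi_z^{-\beta_g}\bar v_g$. Thus $\bar v_g$ is the source view if $\beta_g=0$ and the target view if $\beta_g=1$.

The following program evaluates $\varphi_\pm$ and their derivatives using only $(\Psi,j,k)$.

1. Find the tag $g$ with $|t-t_g|\le1/5$, if there is one, by list-decoding the signs of $t$. At most $4p/25$ of these signs are wrong. If there is no such tag, use the quadratic part of (9).
2. Run Step 1 with the view $\bar v_g$. If it finds $z$, evaluate the candidates from their definition.
3. Otherwise the point is quiet for $\bar v_g$, and (F2) applies.

For fixed $(\delta,\alpha)$, all formulas are piecewise rational over a fixed real number field. The rounded outputs can therefore be computed exactly in polynomial time. In particular, the function computed by the program depends on $k$ only through $(v_g)_g$. Pad the program to a polynomial size that also accommodates the programs in Step 3, and let $\mathcal O$ be its obfuscation.

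**Step 3: the labels $\beta_g$ are hidden.** Let $g_1,\dots,g_S$ be independent uniform tags, with $S$ polynomial in $\ell$. Let $\beta_1',\dots,\beta_S'$ be independent fair bits. We claim that, even given $z$,
$$\big(\mathcal O,(g_i,v_{g_i},\beta_{g_i})_{i\le S}\big)\quad\text{and}\quad\big(\mathcal O,(g_i,v_{g_i},\beta_i')_{i\le S}\big)\tag{11}$$
are indistinguishable.

The tags are distinct except with negligible probability. We replace the labels one at a time. For the tag $g^*=g_i$, proceed as follows.

1. Replace the program by an equivalent one that contains $z$, the key punctured at $g^*$, and $v_{g^*}$. The obfuscations are indistinguishable. All entries for the other tags can be computed from $z$ and the punctured key.
2. Replace $f_k(g^*)$ by a uniform pair $(\beta,\bar v)$. This is indistinguishable by puncturability.
3. Since $\pi_z$ is a bijection, $v_{g^*}=\pi_z^{-\beta}\bar v$ is now independent of $\beta$. Everything except the label depends on the pair only through $v_{g^*}$. So replacing the label by $\beta_i'$ leaves the distribution unchanged.
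4. Undo the first two changes.

This proves the claim.

**Step 4: the reduction.** Apply the following procedure to either distribution in (11). Turn each entry labelled $0$ into a source point $X_g$, and each entry labelled $1$ into a target point $Y_g$. Reserve one source point as the test point. Run the estimator on $\mathcal O$ and the other points, and compute $\hat\sigma$ as in (F3). Choose $S$ to be a large enough polynomial that fair labels supply all the required samples, except with negligible probability.

Under the second distribution in (11), and conditionally on $k$, these are independent samples from $\mu$ and $\nu$ for a valid instance. By (F3) and the assumed risk bound, $\hat\sigma=z_j$ with probability at least $3/4-o(1)$. By Step 3, the same holds under the first distribution.

Under the first distribution, however, (F1) shows that every point used is computed from $(g,\beta_g,\bar v_g)$. We can therefore run the procedure knowing only $(\Psi,j)$ and a key of our own choosing. Repetition and majority voting recover every $z_j$, and decoding $z$ solves $\Psi$. This contradicts the existence of one-way functions. ∎
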